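# A LOWER BOUND ON THE NUMBER OF SWEEPS OF ITERATED CLASSICAL GRAM-SCHMIDT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stathopoulos and Wu compared their SVQB method with the repeated application of classical Gram-Schmidt to a whole block of vectors. We show that the latter iteration can need a number of sweeps that is linear in the number of vectors, up to a polylogarithmic factor in the precision, even on well conditioned input. We consider explicit normalization in binary floating point, with rounding to nearest, recursive summation, no underflow or overflow, and a sufficiently small unit roundoff $\epsilon$. For an absolute constant $c>0$ and every $m\le\epsilon^{-c}$, we construct a matrix with $m$ columns, at most $m\epsilon^{-1/4}$ rows, and condition number at most $5m^2$. For every $1\le k\le m/(4\ln^3(1/\epsilon))$, the result of $k$ sweeps has loss of orthogonality at least $m/2$ and condition number at least $2^k$. Two passes of Cholesky QR orthonormalize the same matrix.

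**Key words.** Gram-Schmidt, reorthogonalization, SVQB, rounding errors, lower bounds

**AMS Subject Classification.** 65F25, 65G50

## 1. Introduction.

When an orthogonalization routine returns an inaccurate basis, the simplest remedy is to call it again on its own output. This is the standard way of using Cholesky QR [14] and the SVQB method of Stathopoulos and Wu [11], and recent block methods also end with a second sweep [13]. For modified Gram-Schmidt it is justified because one sweep over numerically independent vectors returns a well conditioned set [1, 4].

For classical Gram-Schmidt (GS), the established theory concerns a different loop, in which each vector is reorthogonalized before the next one is touched [3, 7]. Two projections per vector then suffice for numerically independent input [5]. For a single sweep without reorthogonalization, Smoktunowicz, Barlow and Langou [10] showed that the familiar bound $O(\epsilon\kappa^2)$ depends on computing the norms by a Pythagorean formula. With the usual explicit normalization, the classical bound for $m$ vectors is $O(\epsilon\kappa^{m-1})$ [8]. Experiments exceeding $\epsilon\kappa^2$ appear in [10] and, for block methods, in [2]. None of these results tells us what further sweeps achieve.

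Stathopoulos and Wu examined this question experimentally [11, §4.1]. On a Krylov matrix and a Hilbert matrix, both numerically singular, GS took six and eight sweeps, against three and four for SVQB. They observed that GS finished in one or two more sweeps once the condition number had become moderate. This leaves open whether the guarantees they proved for SVQB have a counterpart for GS with a few additional sweeps.

We show that they do not. We construct matrices with polynomially bounded condition number on which GS fails for $\Omega(m/\ln^3(1/\epsilon))$ consecutive sweeps, while the condition number grows exponentially. The errors are those actually committed by rounding to nearest. We know of no earlier proof that the number of sweeps is unbounded on numerically independent input.

The difficulty lies in making the failure persist. A group of columns that amplifies rounding errors is nearly orthogonalized in the process, so it works only once. We arrange for its failure to shield all later groups, which are then available to later sweeps. The use of entries of size $\sqrt\epsilon$ to provoke a specific rounding error goes back to Läuchli's example [9, 1]. Our matrices also have a rank structure of the kind studied in [12].

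Section 2 states the result and Section 3 gives the construction. Section 4 analyzes one sweep, and Section 5 controls the errors that accumulate over many. Section 6 compares GS with the other methods.

## 2. Iterated Gram-Schmidt.

One sweep over a matrix with columns $\bar x_1,\dots,\bar x_m$ is the following.

ALGORITHM 2.1. $Q=\mathrm{GS}(\bar X)$. For $j=1,\dots,m$:

1. $r_{ij}=q_i^T\bar x_j$ for $i<j$
2. $y=\bar x_j-\sum_{i<j}r_{ij}q_i$
3. $q_j=y/\sqrt{y^Ty}$

We make three assumptions.

- The arithmetic is binary, with rounding to nearest, unit roundoff $\epsilon$, and no underflow or overflow.
- Inner products, including $y^Ty$, are accumulated from the first row to the last.
- The sum in step 2 may be evaluated in any order, but the order is the same for every row.

**THEOREM 2.1.** *There are absolute constants $c,\epsilon_0>0$ such that the following holds under these assumptions. For $\epsilon\le\epsilon_0$ and $m\le\epsilon^{-c}$, there is a floating point matrix $W\in\Re^{n\times m}$ with $n\le m\epsilon^{-1/4}$ and $\kappa(W)\le5m^2$, whose computed iterates $Q_0=W$, $Q_k=\mathrm{GS}(Q_{k-1})$ satisfy*

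$$\|I-Q_k^TQ_k\|\ge\frac m2,\qquad \kappa(Q_k)\ge2^k,\qquad 1\le k\le\frac{m}{4\ln^3(1/\epsilon)}.$$

Norms are 2-norms unless marked otherwise. Constants in $O(\cdot)$ are absolute, and $o(1)$ tends to zero with $\epsilon$, uniformly in $m$ and in all indices. We write $\tilde O(y)$ for a scalar or vector of norm at most $m^Cy$, with $C$ absolute.

We choose $c$ last, so that $\tilde O(\epsilon^p)\le\epsilon^q$ in the finitely many places where this is used with $p>q$. All induction hypotheses have explicit constants and exponents, so the hidden ones do not grow along an induction.

## 3. The test matrices.

Let $\gamma\le1/10$ be a small absolute constant, to be fixed in Lemma 4.3. Let $\ell$ be the largest odd integer with $3^{\ell-1}\le\epsilon^{-3/4}$, and put

$$G=\ell^3,\qquad K=\left\lfloor\frac{\gamma\,3^{1-\ell}}{2\epsilon}\right\rfloor,\qquad \eta=K\epsilon,\qquad \zeta=\epsilon^{2/5}.$$

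Then $\eta$ has order $\epsilon^{3/4}$, $3^{\ell-1}\eta=\gamma/2+o(1)$, and $\ln m=O(\ell)$. Since $10G\le4\ln^3(1/\epsilon)$, it is enough to treat $1\le k\le m/(10G)$. In particular, we may assume $m\ge10G$.

A *pattern* is a sequence of integers $1=a_1<a_2<\cdots$ with $G\le a_{k+1}-a_k\le3G$. Set $\sigma_j=-1$ if $a_k\le j<a_k+\ell$ for some $k$, and $\sigma_j=1$ otherwise. Let $T$ be the $m\times m$ unit upper triangular matrix with

$$T_{hj}=1-\sigma_h\in\{0,2\},\qquad h<j.$$

Let $\tau$ be the power of two with $\tau^2\in\{\epsilon,2\epsilon\}$. We obtain $W$ from $\frac{37}{32}T$ by inserting, directly below each row $a_k$, $K$ copies of that row multiplied by $\tau$. We call the rows $a_k$ *wide*. The pattern will be chosen in Section 5.1.

Clearly $n\le m(1+K)\le m\epsilon^{-1/4}$. The columns of $T$ satisfy

$$Te_{j+1}=Te_j+e_{j+1}-\sigma_je_j. \tag{3.1}$$

Thus $T=D_1D_2^{-1}$, where $D_1$ and $D_2$ are unit bidiagonal with superdiagonal entries $\pm1$. Each has norm at most 2 and an inverse of norm at most $m$. Therefore

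$$\kappa(W)\le4m^2\sqrt{1+K\tau^2}\le5m^2.$$

### 3.1. Rounding errors.

Multiplication by $\tau$ commutes with rounding, so the inserted rows remain exact multiples of their wide rows in every iterate. The zeros below the diagonal are also preserved. Step 2 leaves the diagonal entry unchanged, so that entry stays positive and no breakdown occurs.

We therefore identify each iterate with its $m\times m$ triangular part, and use norms and inner products in $\Re^m$. This changes singular values by factors $1+O(\eta)$. The contribution of the inserted rows to a computed inner product is counted as part of its error.

Consider one sweep $Q=\mathrm{GS}(\bar X)$. A double subscript $hj$ denotes entry $h$ of the vector with index $j$. Define

$$x_j=\bar x_j/\bar x_{jj},\qquad v_j=q_j/q_{jj},\qquad z_j=v_j-e_j,$$

$$N_j=\|v_j\|^2,\qquad \mu_j=z_j^Tx_j,\qquad M_j=I-\sum_{i<j}v_iv_i^T/N_i.$$

Let $\xi_j=v_j-M_jx_j$ be the error made in column $j$. It vanishes in rows $h\ge j$. Let

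$$E_{ij}=N_ir_{ij}q_{ii}/\bar x_{jj}-v_i^Tx_j .$$

**LEMMA 3.1.** *We have $q_{jj}=(1+\tilde O(\eta))/\|v_j\|$, and*

$$\xi_j=-\sum_{i<j}E_{ij}v_i/N_i+\tilde O(\epsilon)\|x_j\|, \tag{3.2}$$

$$|\xi_{hj}|\le\tilde O(\eta)\Big(|x_{hj}|+\|x_j\|\sum_{h\le i<j}|v_{hi}|/\|v_i\|\Big). \tag{3.3}$$

*Moreover, let $w$ be the last wide row with $w\le i$. Suppose that $\|v_i\|\le2$, that $\|x_j\|=\tilde O(1)$, that $|z_{hi}|\le\epsilon^{1/3}$ for $h\le w$, and that either $i\ne w$ or $|x_{ij}|\le\epsilon^{1/3}$. Then $E_{ij}=\tilde O(\epsilon)$.*

*Proof.* Let $p$ vanish below row $i$. Adding a zero is exact, so the standard bound for recursive summation [6, §3.1] gives

$$|\mathrm{fl}(p^Tp')-p^Tp'|\le O(m\epsilon)\sum_{h\le i}|p_hp'_h|+O(m\eta)\sum_{h\le w}|p_hp'_h|. \tag{3.4}$$

The second term covers the inserted rows and all additions up to the last copy of row $w$.

Applied to step 3, (3.4) gives $q_{ii}^2N_i=1+\tilde O(\eta)$. Applied also to step 1, it gives $|E_{ij}|\le\tilde O(\eta)\|v_i\|\|x_j\|$. With $u_{ij}=(v_i^Tx_j+E_{ij})/N_i$, the vector $v_j$ equals $x_j-\sum_i u_{ij}v_i$ up to an entrywise error $O(m\epsilon)(|x_j|+\sum_i|u_{ij}||v_i|)$. This proves (3.2) and (3.3).

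Under the additional hypotheses, the error in $v_i^Tx_j$ is $\tilde O(\epsilon+\eta\epsilon^{1/3})=\tilde O(\epsilon)$. If $i\ne w$, the error in $N_i$ obeys the same bound. If $i=w$, that error is $\tilde O(\eta)$, and in $E_{ij}$ it multiplies $v_i^Tx_j=\tilde O(\epsilon^{1/3})$. □

### 3.2. A recurrence preserved by GS.

We describe the input of a sweep by *multipliers* $\beta_j$ and *defects* $f_j$, where $f_j$ is supported in rows $h\le j$:

$$x_{j+1}=\beta_jx_j+e_{j+1}-\sigma_je_j+f_j. \tag{3.5}$$

By (3.1), $W$ has $\beta_j=1$ and $f_j=0$. The description is not unique, and we will use this freedom.

**LEMMA 3.2.** *For any scalar $\lambda_j$, put $\tilde\beta_j=\beta_j+\lambda_j$ and $\tilde f_j=f_j-\lambda_jx_j$. Then the vectors $v_j$ satisfy (3.5) with multipliers and defects*

$$\alpha_j=\tilde\beta_j-v_j^Tx_{j+1}/N_j,\qquad g_j=M_j\tilde f_j+\xi_{j+1}-\tilde\beta_j\xi_j. \tag{3.6}$$

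*Equivalently,*

$$z_{j+1}=\alpha_jz_j+(\alpha_j-\sigma_j)e_j+g_j. \tag{3.7}$$

*Proof.* We have $v_{j+1}=M_jx_{j+1}-v_j(v_j^Tx_{j+1})/N_j+\xi_{j+1}$. Substitute (3.5), with $\tilde\beta_j$ and $\tilde f_j$, in the first term. Then use $M_jx_j=v_j-\xi_j$ and the fact that $M_j$ fixes $e_j$ and $e_{j+1}$. □

## 4. Stability analysis of one sweep.

Fix $k$, and write $a=a_k$, $b=a+\ell$ and $a'=a_{k+1}$. Note that $a'\le1+3Gk\le m/3$.

We will show that sweep $k$ has four stages. It orthogonalizes the columns up to $a$. It commits a known error in the wide row $a$. It multiplies this error by about $-3$ per column until column $b$. After that, it produces nearly parallel columns while barely changing their multipliers.

For $a\le h\le j$ put $B(h,j)=\beta_h\cdots\beta_{j-1}$. Let $s_j=B(a,j)$ for $j\ge a$, and $s_j=1$ for $j<a$. We call the input *ready for sweep $k$* if the following hold.

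- **(H1)** $\sum_{j<a}(\beta_j-\sigma_j)^2\le\ln m$. Also, $|x_{ij}|\le\epsilon^{1/3}$ whenever $i<a$ is wide and $i<j\le b$.
- **(H2)** $0\le\ln\beta_j\le\sum_{p<k}2/(j-a_p)$ for $j\ge a$.
- **(H3)** $\|x_j\|\le m^8s_j$ and $\|f_j\|\le\zeta s_j$ for all $j$.
- **(H4)** $|f_{hj}|\le\epsilon^{1/2}B(h,j)$ for $a\le h\le j$.
- **(H5)** There is a number $d>0$, with binary significand $\psi\in[1.14,1.16]$, such that $|\bar x_{jj}/d-1|\le\ell^{-1/2}$ for $a\le j\le b$.

The matrix $W$ is ready for sweep 1, with $d=37/32$. We assume (H1)–(H5) for the rest of this section.

By (H2), $\ln\beta_j\le2(\ln m)/G$ for $j\ge a$. Hence

$$\beta_j=1+O(\ell^{-2})\quad(j\ge a),\qquad s_b=1+O(1/\ell),\qquad s_{a'}\le m^6. \tag{4.1}$$

Put $\bar\omega_h=1/s_h-\sigma_h/s_{h+1}$ for $h\ge a$. Then $0\le\bar\omega_h\le2$, and $\bar\omega_h=O(\ell^{-2})$ when $\sigma_h=1$. Dividing (3.5) by $s_{j+1}$ and summing, we obtain from (H4) and (H3), respectively,

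$$x_{hj}/s_j=\bar\omega_h+\tilde O(\epsilon^{1/2})/s_h,\qquad a\le h<j, \tag{4.2}$$

$$\frac{x_j-e_j}{s_j}=\frac{x_b-e_b}{s_b}+\sum_{b\le h<j}\bar\omega_he_h+\tilde O(\zeta),\qquad j\ge b. \tag{4.3}$$

In particular, $|x_{hj}|\le3B(h,j)$ for $a\le h\le j$, and $x_{aj}=2+o(1)$ for $a<j\le b$.

### 4.1. Creating and amplifying an error.

For $j<b$ we take $\lambda_j=f_{jj}$. Then $\tilde f_j=\tilde O(\zeta)$, and $\tilde f_j$ is supported in rows $h<j$. From (3.5)–(3.7),

$$\alpha_j-\sigma_j=\big[(\tilde\beta_j-\sigma_j)\|z_j\|^2-\tilde\beta_j\mu_j-z_j^T\tilde f_j\big]/N_j, \tag{4.4}$$

$$\mu_{j+1}=\alpha_j(\tilde\beta_j\mu_j+z_j^T\tilde f_j)+(\alpha_j-\sigma_j)(\tilde\beta_j-\sigma_j)+g_j^Tx_{j+1}. \tag{4.5}$$

If $y$ is supported in rows $h<j$, then $M_jy=\sum_{i<j}(e_ie_i^T-v_iv_i^T/N_i)y$. For such $y$,

$$\|M_jy\|\le m\,\|y\|\max_{i<j}\|z_i\|. \tag{4.6}$$

**LEMMA 4.1.** *For $j\le a$, the quantities $z_j$, $\mu_j$ and $\xi_j$ are $\tilde O(\epsilon)$. For $j<a$, so are $\alpha_j-\sigma_j$ and $g_j$.*

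*Proof.* We have $z_1=0$. Suppose that $j<a$ and $\|z_i\|\le\epsilon^{2/3}$ for all $i\le j$. By (H1) and Lemma 3.1, $\xi_i=\tilde O(\epsilon)$ for $i\le j+1$. Since $\zeta\epsilon^{2/3}\le\epsilon$, equations (3.6) and (4.4)–(4.6) give, for $i\le j$,

$$g_i=\tilde O(\epsilon),\qquad \alpha_i-\sigma_i=-\tilde\beta_i\mu_i+\tilde O(\epsilon),$$

$$\mu_{i+1}=\big(1-(\tilde\beta_i-\sigma_i)^2\big)\mu_i+\tilde O(\epsilon).$$

By (H1), every product of consecutive factors in the last recurrence is $O(m)$. Thus $\mu_i$ and $\alpha_i-\sigma_i$ are $\tilde O(\epsilon)$. Summing (3.7) gives $z_{j+1}=\tilde O(\epsilon)$, which continues the induction. □

**LEMMA 4.2.** *Let $\theta=2(1/\psi-1/\psi^2)$, so that $\theta\in[0.2,0.25]$. Then $E_{aj}=(2\theta+o(1))\eta$ for $a<j\le b$.*

*Proof.* Suppose that a partial sum equals $2^pF$, with $p$ an integer and $1.1\le F\le1.4$. Suppose also that each of the next $K$ terms equals $\tau^22^pF(1+o(1))$. The floating point spacing there is $2\epsilon\,2^p$, and each term lies strictly between one half and three halves of this spacing. Each addition therefore advances the sum by exactly one spacing. Since $\eta=o(1)$, the sum stays below $2^{p+1}$. The $K$ additions multiply it by $1+2\eta/F$.

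Consider the sum of squares for column $a$. By Lemma 4.1, the partial sum just before the copies of row $a$ is $\bar x_{aa}^2(1+\tilde O(\epsilon))$. By (H5), its significand is $\psi^2+o(1)$. Consequently,

$$q_{aa}^2=1-2\eta/\psi^2+o(\eta).$$

In $r_{aj}$, the corresponding partial sum is $q_{aa}\bar x_{aj}(1+\tilde O(\epsilon))$. Since $\bar x_{aj}=x_{aj}\bar x_{jj}=2d(1+o(1))$, its significand is $\psi+o(1)$. Hence

$$r_{aj}=q_{aa}\bar x_{aj}\,(1+2\eta/\psi+o(\eta)).$$

It follows that $r_{aj}q_{aa}/\bar x_{jj}=x_{aj}(1+\theta\eta+o(\eta))$. Finally, $N_a=1+\tilde O(\epsilon)$, $v_a^Tx_j=x_{aj}+\tilde O(\epsilon)$, and $x_{aj}=2+o(1)$. □

**LEMMA 4.3.** *If $\gamma$ is a small enough absolute constant, then*

$$-\gamma\le\mu_b\le-\gamma/4,\qquad \gamma/16\le\|z_b\|\le\|z_b\|_1\le\gamma,\qquad \sum_{a\le j<b}|\alpha_j-\sigma_j|=O(\gamma).$$

*For $j\le b$ we also have $\|z_j\|\le\gamma$, and $z_{hj}=\tilde O(\zeta)$ for $h\le a$.*

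*Proof.* As long as the earlier columns have $\|z_i\|\le1$ and $|z_{hi}|\le\epsilon^{1/3}$ for $h\le a$, Lemmas 3.1 and 4.2 give

$$\xi_j=-(2\theta+o(1))\eta\,e_a+\tilde O(\epsilon),\qquad a<j\le b. \tag{4.7}$$

Together with Lemma 4.1, this yields

$$z_{a+1}=-(2\theta+o(1))\eta\,e_a+\tilde O(\epsilon),\qquad \mu_{a+1}=-(4\theta+o(1))\eta.$$

Let $a<j<b$. Assume that for $a<i\le j$,

$$\|z_i\|_1\le|\mu_i|\le\gamma,\qquad |z_{hi}|\le\epsilon^{1/3}\quad(h\le a),$$

and that $|\mu_i|$ has at least doubled at each step since $a+1$. By (4.6) and (4.7),

$$g_j=o(\eta)e_a+\tilde O(\epsilon+\zeta|\mu_j|).$$

Here $\sigma_j=-1$ and $\tilde\beta_j=1+O(\ell^{-2})$, so (4.4) and (4.5) become

$$\alpha_j+1=-\mu_j\big(1+O(|\mu_j|+\ell^{-2})\big),$$

$$\mu_{j+1}=-3\mu_j\big(1+O(|\mu_j|+\ell^{-2})\big)+o(\eta).$$

The constants in these two $O$ terms do not depend on $\gamma$. For small $\gamma$, therefore, $2.5\le|\mu_{j+1}/\mu_j|\le3.5$. By (3.7),

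$$\|z_{j+1}\|_1\le2.5|\mu_j|\le|\mu_{j+1}|,\qquad \|z_{j+1}\|\ge|z_{j,j+1}|\ge0.9|\mu_j|\ge|\mu_{j+1}|/4.$$

Because $|\mu_i|$ grows geometrically from order $\eta$, the relative errors in its recurrence sum to $O(\gamma)+o(1)$. Thus

$$\mu_{j+1}=-4\theta\eta\,(-3)^{j-a}\,(1+O(\gamma)+o(1)).$$

Since $3^{\ell-1}\eta\le\gamma/2$, this has modulus at most $\gamma$.

Geometric growth also gives $\sum_{a\le i\le j}|\alpha_i+1|=O(\gamma)$. Restricting (3.7) to rows $h\le a$, and using $g_i=\tilde O(\zeta)$, we get $z_{h,j+1}=\tilde O(\zeta)$. This completes the induction. At $j=b-1$ the exponent $j-a=\ell-1$ is even, which gives the bounds on $\mu_b$. □

### 4.2. Shielding the remaining columns.

For $j\ge b$ define

$$t_b=s_b,\qquad t_{j+1}=\alpha_jt_j,\qquad R_j=t_j/s_j,\qquad \omega_j=1/t_j-\sigma_j/t_{j+1}.$$

Thus $R_b=1$ and $\alpha_j/\beta_j=R_{j+1}/R_j$. The next lemma shows that the negative sign of $\mu_b$ makes $R_j$ grow linearly.

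**LEMMA 4.4.** *Suppose that $|\lambda_j|\le\zeta$ for $j\ge b$. Then, for $j\ge b$,*

$$\gamma/13\le R_{j+1}-R_j\le301/\gamma,\qquad \gamma^2/300\le N_j/t_j^2\le3, \tag{4.8}$$

$$\frac{z_j}{t_j}=\frac{z_b}{t_b}+\sum_{b\le h<j}\omega_he_h+\tilde O(\zeta), \tag{4.9}$$

$$\omega_h\ge0,\qquad \sum_{i\le h<j}\omega_h\le1/t_i+O(1/\ell)\quad(b\le i\le j). \tag{4.10}$$

*There are also numbers $\chi$ and $\rho$, independent of $j$ and bounded between positive absolute constants, such that for $j\ge a+G/2$,*

$$\frac{\|v_j\|}{t_j}=\chi+O(1/\ell),\qquad R_{j+1}-R_j=\rho+O(1/\ell),\qquad \frac{R_j}{j-a}=\rho+O(1/\ell). \tag{4.11}$$

*Proof.* Assume the bounds on $R_{i+1}-R_i$ for $b\le i<j$. Up to index $j$, the sequence $t_i$ is then increasing, with $t_i\ge s_i$ and $t_i\ge R_i\ge1+\gamma(i-b)/13$.

Since $\|M_i\|\le m$, (3.3) and (H3) give $g_i=\tilde O(\zeta)s_i$. Dividing (3.7) by $t_{i+1}$ and summing proves (4.9).

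Next, write

$$\omega_h=(1/t_h-1/t_{h+1})+(1-\sigma_h)/t_{h+1}.$$

The first terms are nonnegative and telescope. The second terms vanish except on the intervals $[a_p,a_p+\ell)$ with $p>k$. There they are $O(1/((p-k)G))$, so their total is $O(\ell\ln m/G)=O(1/\ell)$. This proves (4.10).

By (4.9), (4.3) and Lemma 4.3,

$$\frac{N_j}{t_j^2}=\frac1{t_j^2}+\frac{\|z_b\|^2}{t_b^2}+\sum_{b\le h<j}\omega_h^2+\tilde O(\zeta)\in\Big[\frac{\gamma^2}{300},3\Big], \tag{4.12}$$

$$\frac{\mu_j}{s_jt_j}=\frac{\mu_b}{s_b^2}+\sum_{b\le h<j}\omega_h\bar\omega_h+\tilde O(\zeta)=\mu_b+O(1/\ell). \tag{4.13}$$

In the last sum, $\bar\omega_h=O(\ell^{-2})$ when $\sigma_h=1$, while the $\omega_h$ with $\sigma_h=-1$ have total $O(1/\ell)$.

By (3.5), $v_j^Tx_{j+1}=\beta_j(1+\mu_j)-\sigma_j+v_j^Tf_j$. Substituting this in (3.6) gives

$$R_{j+1}-R_j=R_j\Big(\frac{\alpha_j}{\beta_j}-1\Big)=\frac{-\mu_j/(s_jt_j)-\bar\omega_j/t_j}{N_j/t_j^2}+\tilde O(\zeta).$$

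For either sign of $\sigma_j$ we have $\bar\omega_j/t_j=O(1/\ell)$. Hence

$$R_{j+1}-R_j=\frac{|\mu_b|+O(1/\ell)}{N_j/t_j^2}.$$

This lies in the interval in (4.8), which completes the induction.

For $j\ge b+\ell$ we have $1/t_j=O(1/\ell)$. By (4.10) and (4.12), $N_j/t_j^2$ then stays within $O(1/\ell)$ of its value $\chi^2$ at $j=b+\ell$. Take $\rho=|\mu_b|/\chi^2$. Summing the increments of $R_j$ gives the last statement in (4.11). □

From (4.11), for $a+G/2\le h\le j$,

$$1\le\frac{\alpha_j}{\beta_j}\le1+\frac2{j-a},\qquad \frac{R_j}{R_h}\ge1+\frac{j-h}{2(h-a)}. \tag{4.14}$$

## 5. Iterating the sweep.

A normwise estimate would let the defects grow by a power of $m$ in every sweep, and the argument would end after a few sweeps. We avoid this by moving the most strongly amplified part of each defect into the multiplier.

Take $\lambda_j=0$ for $b\le j<a'$. This determines the vector $z_*=z_{a'}/t_{a'}$. For $j\ge a'$ take

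$$\lambda_j=z_*^Tf_j\,/\,z_*^Tx_j,$$

so that $z_*^T\tilde f_j=0$. For $j\ge a$, define

$$\varphi_j=\epsilon^{2/3}+\max_{a\le h\le j}|f_{hj}|/s_j.$$

By (H4), $\varphi_j\le2\epsilon^{1/2}$. Terms of size $\tilde O(\zeta^2)$ or $\tilde O(\eta)$ are at most $\varphi_j/\ell$.

**LEMMA 5.1.** *If the input is ready for sweep $k$, then for $a'\le h\le j$ we have $\lambda_j=O(\varphi_j)$ and*

$$|g_{hj}|\le|f_{hj}|+O(\varphi_j)\,B(h,j)+O(\varphi_j/\ell)\,t_j/t_h. \tag{5.1}$$

*Proof.* By Lemma 4.3, (4.9) and (4.10), $\|z_*\|_1\le2$, and the entries of $z_*$ above row $a$ are $\tilde O(\zeta)$. Hence $|z_*^Tf_j|\le3\varphi_js_j$. The calculation in (4.13) gives $z_*^Tx_j/s_j=\mu_b+O(1/\ell)$. Thus $\lambda_j=O(\varphi_j)$, and Lemma 4.4 applies to all columns.

The entries of $\tilde f_j$ in rows $h\ge a$ are $O(\varphi_js_j)$, and $\|\tilde f_j\|=\tilde O(\zeta)s_j$. For $a'\le i<j$, (4.9) and (4.10) give

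$$\frac{v_i^T\tilde f_j}{t_i}=z_*^T\tilde f_j+\sum_{a'\le h<i}\omega_h\tilde f_{hj}+\frac{\tilde f_{ij}}{t_i}+\tilde O(\zeta^2)s_j=O(\varphi_js_j/\ell).$$

We now use induction on $j$. Note that $B(h,i)\le t_i/t_h$. By (H4), the bound (5.1) for indices $i<j$ implies $|g_{hi}|=O(\epsilon^{1/2})t_i/t_h$. Summing as in (4.2), we obtain $|v_{hi}|\le3t_i/t_h$ for $a'\le h\le i\le j$. Therefore

$$|(M_j\tilde f_j-\tilde f_j)_h|\le\sum_{h\le i<j}\frac{|v_{hi}|\,|v_i^T\tilde f_j|}{N_i}=O(\varphi_j/\ell)\frac{(j-h)s_j}{t_h}=O(\varphi_j/\ell)\frac{t_j}{t_h},$$

where the last step uses $j-h=O(R_j)$.

The same bounds, inserted in (3.3), show that $\xi_{hj}$ and $\xi_{h,j+1}$ are $\tilde O(\eta)t_j/t_h$. Finally, $|\tilde f_{hj}|\le|f_{hj}|+3|\lambda_j|B(h,j)$. Substitution in (3.6) proves (5.1). □

From now on, the multipliers $\alpha_j$ and defects $g_j$ produced by one sweep are used as the $\beta_j$ and $f_j$ of the next.

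**PROPOSITION 5.2.** *Suppose that $Q_{p-1}$ is ready for sweep $p$ for every $p\le k$. Then $Q_k$ satisfies (H1)–(H4) for sweep $k+1$. It also satisfies (H5) if its diagonal entry with index $a'-1$ has significand in $[1.14,1.16]$.*

*Proof.* **(H1).** For $b\le j<a'$, (4.1) and (4.8) give

$$\alpha_j-1=O\big(1/(1+j-b)+\ell^{-2}\big).$$

With Lemmas 4.1 and 4.3, this yields $\sum_{j<a'}(\alpha_j-\sigma_j)^2=O(1)$, which is at most $\ln m$.

For $b\le j\le a'+\ell$ we have $t_j=\tilde O(1)$. Lemma 4.3 and (4.9) then give $z_{hj}=\tilde O(\zeta)$ for all $h\le a$ and $j\le a'+\ell$. This proves the condition on the wide rows.

**(H2).** This follows from (4.14).

**(H3).** The new scale factors are $s'_j=t_j/t_{a'}$ for $j\ge a'$, and $s'_j=1$ otherwise. By (4.1) and (4.8), $t_{a'}=O(Gm^6)$ and $s_j\le m^6s'_j$. Since $\|v_j\|\le2$ for $j\le b$ and $\|v_j\|\le2t_j$ for $j\ge b$, we have $\|v_j\|\le m^8s'_j$.

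Lemma 4.1 bounds $g_j$ for $j<a$. For $j\ge a$, split $f_j=f^-+f^+$, where $f^-$ consists of the rows $h<a$. Then

$$M_jf^-=M_af^--\sum_{a\le i<j}v_i(v_i^Tf^-)/N_i=\tilde O(\zeta^2)s_j.$$

Here we used (4.6), Lemma 4.1, and the fact that $v_i/\|v_i\|$ is $\tilde O(\zeta)$ in rows $h<a$ when $i\ge a$.

By (H4) and Lemma 5.1, $f^+-\lambda_jx_j=\tilde O(\epsilon^{1/2})s_j$. The rounding terms in (3.6) are $\tilde O(\eta)s_j$. Hence $\|g_j\|=\tilde O(\epsilon^{1/2})s'_j\le\zeta s'_j$.

**(H4).** Fix $j\ge a'$. For $p\le k+1$, let $B_p$, $f^{(p)}$ and $\varphi^{(p)}$ denote $B$, $f_j$ and $\varphi_j$ before sweep $p$. The initial defects are zero. Summing (5.1) over the sweeps gives an absolute constant $C$ such that

$$|f^{(p)}_h|\le C\sum_{r<p}\varphi^{(r)}\big(B_r(h,j)+B_{r+1}(h,j)/\ell\big),\qquad a_p\le h\le j. \tag{5.2}$$

In this range $B_r(h,j)$ is nondecreasing in $r$ and nonincreasing in $h$. Put $\pi_r=B_r(a_p,j)/B_p(a_p,j)\le1$. Then

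$$\varphi^{(p)}\le\epsilon^{2/3}+C\Big(\max_{r<p}\varphi^{(r)}\Big)\sum_{r<p}(\pi_r+\pi_{r+1}/\ell). \tag{5.3}$$

Let $D=(j-a_p)/(6G)$. The ratio $B_{r+1}(a_p,j)/B_r(a_p,j)$ is the value of $R_j/R_{a_p}$ in sweep $r$. By (4.14) it is at least $1+D/(p-r)$. Thus

$$\pi_{p-i}\le P_i:=\prod_{l=1}^i\frac{l}{l+D}.$$

The identity $(D-1)P_i=iP_{i-1}-(i+1)P_i$, with $P_0=1$, shows that $\sum_{i\ge1}P_i\le1/(D-1)$ for $D>1$.

Consequently, there is an absolute constant $D_0$ such that the coefficient of the maximum in (5.3) is at most $1/2$ whenever $D\ge D_0$. As long as $D\ge D_0$, induction on $p$ gives $\varphi^{(p)}\le2\epsilon^{2/3}$.

The number $D$ is nonnegative and decreases by at least $1/6$ each time $p$ increases. Only $O(1)$ values of $p$ therefore remain. For each of them, (5.3) increases the maximum by at most a factor $O(m)$. Thus $\varphi^{(p)}=\tilde O(\epsilon^{2/3})$ for every $p\le k+1$. Now (5.2) gives

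$$|f^{(k+1)}_h|\le\tilde O(\epsilon^{2/3})B_{k+1}(h,j)\le\epsilon^{1/2}B_{k+1}(h,j).$$

**(H5).** For $j\ge a+G/2$, Lemma 3.1, (4.11) and (4.14) give

$$q_{jj}=\frac{1+O(1/\ell)}{\chi t_j},\qquad \frac{t_{j+1}}{t_j}=1+O(\ell^{-2}). \tag{5.4}$$

The diagonal entries with indices from $a'-1$ to $a'+\ell$ therefore agree up to factors $1+O(1/\ell)$. Take the first of them as $d$. □

### 5.1. Choosing the pattern.

*Proof of Theorem 2.1.* The first $j$ columns of every iterate depend only on the first $j$ columns of $W$. They are unaffected by the insertion of rows in which they vanish. We can therefore choose the pattern one term at a time.

Suppose that $a_1,\dots,a_k$ have been chosen so that, for every continuation of the pattern, the first $k$ inputs are ready. This is true for $k=1$.

Consider a trial continuation with $a_{k+1}=a_k+3G$. Let $j$ run from $a_k+G-1$ to $a_k+3G-1$. By (4.11), $t_j=R_js_j$ grows by a factor of at least $3-o(1)$. By (5.4), the diagonal entry $q_{jj}$ of $Q_k$ decreases by at least such a factor, in relative steps of size $o(1)$. For some $j$ in this range, its significand must lie in $[1.14,1.16]$.

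Set $a_{k+1}=j+1$. This leaves the first $j$ columns unchanged, so Proposition 5.2 shows that $Q_k$ is ready for sweep $k+1$ under every continuation. We proceed in this way for all $k\le m/(10G)$, and complete the pattern arbitrarily.

Fix such a $k$. By (4.8)–(4.10), $v_j/t_j=z_*+O(1/\ell)$ for every $j\ge a'$, and $\|z_*\|$ is bounded below by a positive constant. Since $a'\le m/3$, at least $2m/3$ columns of $Q_k$ lie within $o(1)$ of a single unit vector. Hence $\|Q_k\|^2\ge(2/3-o(1))m$, and

$$\|I-Q_k^TQ_k\|\ge m/2.$$

Next, apply (4.14) with $h=a'$ and $j=m$ in each of the first $k$ sweeps. This gives

$$B_{k+1}(a',m)\ge\Big(1+\frac{m-a'}{2a'}\Big)^k\ge2^k.$$

The smallest singular value of a triangular matrix is at most the modulus of any diagonal entry. Using Lemma 3.1 and (4.8), we conclude that

$$\kappa(Q_k)\ge\frac{\|v_m\|}2\ge\frac{\gamma}{36}\,t_{a'}B_{k+1}(a',m)\ge2^k,$$

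because $t_{a'}\ge R_{a'}$ is at least a constant multiple of $G$. □

## 6. Convergence comparisons.

Our matrices are easy for methods based on the Gram matrix. Yamamoto, Nakatsukasa, Yanagisawa and Fukaya [14] proved the following. Let $\delta=nm\epsilon+m(m+1)\epsilon$. If $8\kappa(W)\sqrt\delta\le1$, then two passes of Cholesky QR return $Q$ with $\|I-Q^TQ\|_F\le6\delta$. For our matrices $\kappa(W)^2\delta=O(m^6\epsilon^{3/4})$, so the hypothesis holds.

For SVQB, Theorem 4.1 of [11] bounds the loss of orthogonality after one pass by $C(n,m)\,\epsilon\,\kappa(W)^2$. The factor $C(n,m)$ comes from two matrix products and an $m\times m$ symmetric eigenproblem. With the standard error bounds for these, it is at most $n$ times a polynomial in $m$. One pass on our matrices then gives a loss of orthogonality of $\tilde O(\epsilon^{3/4})$.

In contrast, GS increases the condition number. Take $k=\lceil\log_2(1/\epsilon)\rceil$ and $m=\lceil4k\ln^3(1/\epsilon)\rceil$. Theorem 2.1 gives a matrix with $O(\ln^4(1/\epsilon))$ columns and condition number $O(\ln^8(1/\epsilon))$ whose $k$th iterate has condition number at least $1/\epsilon$. Repeated orthogonalization has made a well conditioned basis numerically singular.

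The theorem does not apply when each vector is reorthogonalized before it is used, nor to GS with Pythagorean normalization. In particular, it does not concern the two phase algorithm of [11], whose reorthogonalization loop is inside the loop over blocks.

## 7. Conclusions.

The advantage of SVQB over repeated GS, which amounted to a few sweeps in the experiments of [11], can be as large as $\Omega(m/\ln^3(1/\epsilon))$ sweeps under the assumptions of Section 2. No fixed number of GS sweeps is guaranteed to work, even when the condition number is polynomial in $m$.

The result is asymptotic. The constants $c$ and $\epsilon_0$ are small, and we report no experiments in standard precisions. The proof uses the order of summation and the absence of underflow. We do not know whether the logarithmic factor can be removed, or whether the condition number of $W$ can be bounded independently of $m$. We have also not proved an upper bound on the number of sweeps for general input.
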